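# Capacity of Secure and Symmetric Uncoded PIR, and the Designs That Achieve It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private retrieval of one of $F\ge2$ files from $N$ non-colluding servers, each storing a fraction $t/N$ of every file in uncoded form. For ordinary private information retrieval (PIR), all tactical configurations with these parameters are equally good storage schemes. We show that the finer structure of the design matters once the files must be kept secret. Suppose that the servers share a key, and that an eavesdropper who sees the queries and answers of any $E$ servers, $1\le E<N$, must learn nothing about the files. We prove that the optimal download cost per symbol is

$$\frac{N}{N-E}\left(1+\frac{\binom{N-t}{E}}{\binom NE}\sum_{f=1}^{F-1}\frac1{t^f}\right),$$

and we determine the least key size. For $E=1$ this is also the optimal cost of symmetric PIR with a user who follows the protocol. Unlike the known cost under full replication, it depends on $F$ whenever $t<N$. When $E\le N-t$ and all files are placed alike, a storage scheme is optimal if and only if it is a weighted design of strength $E$. For $E\le\min(t,N-t)$, the least number of subfiles needed to achieve capacity therefore lies between $\binom N{\lfloor E/2\rfloor}$ and $\binom NE$.

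## I. Introduction

A PIR protocol lets a user fetch a file from several servers while hiding its index from each of them [1]. Its download cost is the number of symbols downloaded per symbol of the file. The reciprocal of the least cost is the capacity.

Often the files need protection as well as the index. A third party may listen to the traffic of some servers, or the user may be entitled to only one file. The first requirement is called security against an eavesdropper, and the second is called symmetric PIR. Both are met with the help of a random key shared by the servers.

*Previous work.* Sun and Jafar [2] found the PIR capacity under full replication. Attia *et al.* [3] found it for servers that store an uncoded fraction $t/N$ of the data. Shrivastava and Sarvepalli [4] showed that any tactical configuration with the right parameters achieves this capacity, so that $N/\gcd(N,t)$ subfiles suffice. Their protocol retrieves each subfile separately from the $t$ servers that hold it. Zhu *et al.* [5] gave related low subpacketization schemes.

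Symmetric PIR was introduced by Gertner *et al.* [6]. Under full replication its capacity is $1-1/N$ [7], and the capacity against an eavesdropper on $E$ non-colluding servers is $1-E/N$ [8], [9]. Applying these protocols to each subfile separately gives the costs $t/(t-1)$ and $t/(t-E)$. The latter approach fails when $E\ge t$. We are not aware of a capacity result for either problem in the storage model of [3], [4].

Closest to our method are [10] and [11], in which the user tells the servers which key symbols to add to the answers of an ordinary PIR protocol. In [10] the user holds part of the key, and in [11] the files are replicated along a graph.

*Contributions.* The protocol of [4] uses only the row and column sums of the incidence matrix. It cannot tell a projective plane from any other configuration with the same parameters. We ask what a better design is good for, and we find that it lowers the cost of secrecy. For non-colluding servers with uncoded storage and a shared key, we prove the following.

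- Every tactical configuration gives a protocol that is both symmetric and secure against an eavesdropper on $E$ servers. Its cost depends only on $N,t,F,E$ and the largest fraction of a file that is missing from some $E$ servers (Theorem 2). For that configuration, the cost is optimal among protocols with answers of equal length (Theorem 4).
- We determine the optimal download cost and key size for both problems (Theorem 3). The converse covers nonlinear protocols and files that are placed differently from one another.
- When $E\le N-t$ and all files are placed alike, the optimal storage schemes are exactly the weighted designs of strength $E$ (Theorem 5). This yields bounds on subpacketization (Theorem 6).

As in [7]–[9], the user follows the protocol, and it is the contents of the files, not the index, that are hidden from the eavesdropper.

Section II gives the model and Section III the protocol. Section IV proves optimality. Section V compares costs, and Section VI concludes.

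## II. System Model

We write $[n]=\{1,\dots,n\}$. Throughout, $F\ge2$ and $1\le E\le N-1$. The symbol $\mathcal E$ denotes a set of $E$ servers. For $r\in[N]$, put

$$\phi(r)=\sum_{f=1}^{F-1}r^{-f},\qquad \bar u(r)=\binom{N-r}{E}\Big/\binom NE .$$

### A. Setup for PIR

The files $W=(W_1,\dots,W_F)$ each consist of $L$ independent uniform symbols of a finite field $\mathbb F_q$. Entropies are in $q$-ary units, and $W_{\bar\theta}$ denotes all files other than $W_\theta$.

For each nonempty $S\subseteq[N]$, a piece of $W_i$ with $\alpha_{i,S}L$ symbols is stored on exactly the servers in $S$. We call $\alpha$ the *placement*. It satisfies

$$\sum_S\alpha_{i,S}=1,\qquad \sum_{S\ni n}\alpha_{i,S}\le\mu\qquad\text{for all } i \text{ and } n,$$

where $\mu\in[1/N,1]$ is rational. The content of server $n$ is $Z_n$.

The servers also share a key $K$, which is independent of $W$ and is used for one retrieval. It is not counted in $\mu$. Its normalized size is $\rho=H(K)/L$.

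To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q^{[\theta]}_n)_{n\in[N]}$ independently of $(W,K)$. Server $n$ returns $A^{[\theta]}_n$, a function of $(Q_n^{[\theta]},Z_n,K)$ whose length is fixed by the query. We write $A^{[\theta]}$ for the tuple of all answers. Every protocol must be correct and private:

$$H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0,\tag{1a}$$

$$\text{for each } n,\ \text{the distribution of } Q_n^{[\theta]} \text{ does not depend on }\theta.\tag{1b}$$

A protocol is *$E$-secure* if

$$I(W;A^{[\theta]}_{\mathcal E},Q^{[\theta]}_{\mathcal E})=0\quad\text{for all }\theta\text{ and }\mathcal E.\tag{1c}$$

It is *symmetric* if

$$I(W_{\bar\theta};A^{[\theta]},Q^{[\theta]})=0\quad\text{for all }\theta.\tag{1d}$$

Let $D_nL$ be the expected length of the answer of server $n$. By (1b) it does not depend on $\theta$. The download cost is $D=\sum_nD_n$.

The queries are independent of $(W,K)$. Hence, for any function $V$ of $(W,K)$ and any set $X$ of servers,

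$$H(A_X^{[\theta]}\mid Q^{[\theta]},V)=H(A_X^{[\theta]}\mid Q_X^{[\theta]},V).\tag{2}$$

If $|X|=1$, then (1b) shows that this quantity does not depend on $\theta$.

We use the following known results only for comparison.

**Theorem 1 ([3], [7]–[9]).** For $\mu=t/N$ with $t\in[N]$, the least cost under (1a) and (1b) alone is $1+\phi(t)$. For $\mu=1$, the least cost is $N/(N-1)$ for symmetric protocols and $N/(N-E)$ for $E$-secure protocols.

### B. Designs

**Definition 1 (Tactical configuration).** A $(v,k,N,t)$-configuration is a $v\times N$ binary matrix with $t$ ones in every row and $k$ ones in every column.

As in [4], we cut each file into $v$ equal subfiles and store subfile $j$ on the servers marked in row $j$. The placement $(\alpha_S)$ of a file is then *regular*: it is supported on sets of size $t$, and every server holds exactly a fraction $t/N$. Every regular placement arises in this way, since its weights are rational and rows may be repeated.

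For a regular placement and a set $X$ of servers, define

$$\lambda(X)=\sum_{S\supseteq X}\alpha_S,\qquad u(X)=\sum_{S\cap X=\emptyset}\alpha_S,\qquad u^*=\max_{\mathcal E}u(\mathcal E).$$

Thus $\lambda(X)$ is the fraction of a file held by all servers in $X$, and $u(X)$ is the fraction held by none of them. The quantity $1-u^*$ also governs fractional repetition codes [12].

**Definition 2 (Strength).** A regular placement has strength $E$ if $\lambda(X)$ depends only on $|X|$ whenever $|X|\le E$.

Double counting then gives $\lambda(X)=\binom t{|X|}/\binom N{|X|}$ for such $X$.

Every regular placement has strength 1. For $E\le t$, a configuration has strength $E$ exactly when its rows are the blocks of a classical $E$-design on the set of servers. For $E=2$ this is a balanced incomplete block design. The *complete* placement gives equal weight to all $t$-sets. It has every strength, and it is the only regular placement of strength $E$ when $E\ge t$.

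**Lemma 1.** The average of $u(\mathcal E)$ over all $\mathcal E$ is $\bar u(t)$. If $E\le N-t$, then $u(\mathcal E)$ is the same for all $\mathcal E$ if and only if the placement has strength $E$.

*Proof.* Each $t$-set is disjoint from $\binom{N-t}E$ sets $\mathcal E$, which gives the average. For $|X|=j\le E\le N-t$ we have

$$\sum_{\mathcal E\supseteq X}u(\mathcal E)=\binom{N-t-j}{E-j}u(X),$$

and the coefficient is positive. So $u$ is constant on $E$-sets if and only if $u(X)$ depends only on $|X|$ for $|X|\le E$. By inclusion and exclusion,

$$\lambda(X)=\sum_{Y\subseteq X}(-1)^{|Y|}u(Y),\qquad u(X)=\sum_{Y\subseteq X}(-1)^{|Y|}\lambda(Y).$$

Hence $u$ has this property if and only if $\lambda$ does. ∎

## III. Secure PIR Protocol from Designs

The user runs an ordinary PIR protocol on each subfile and asks the servers to add one joint mask to all the answers. The mask is drawn from a space that contains the interference from the unwanted files. The user discards this interference in any case, so that part of the mask costs no download. The design decides how much of the eavesdropper's view it covers.

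### A. Proposed PIR protocol

Fix a $(v,k,N,t)$-configuration and write $\phi=\phi(t)$. Note that

$$(t-1)\phi=1-t^{1-F}.\tag{3}$$

Put $\ell=(t-1)t^F$ if $t\ge2$, and $\ell=1$ if $t=1$. Take $L=(N-E)v\ell$, and cut every subfile into $N-E$ chunks of $\ell$ symbols.

For $t\ge2$, each chunk is handled by the following fixed length form of the protocol of Tian, Sun and Chen [13]. Label the servers holding the chunk by $s\in\mathbb Z_t$. Label the symbols of the chunk of $W_i$ as $w_i[y,j]$, where $y\in\mathbb Z_t^F$ and $j\in\mathbb Z_t\setminus\{0\}$. Set $w_i[y,0]=0$, and let $e_\theta$ be the $\theta$th unit vector of $\mathbb Z_t^F$.

> **Algorithm 1: Unmasked answers for one chunk**
>
> 1. The user draws $z$ uniformly from $\mathbb Z_t^F$, independently for each chunk, and sends $z+se_\theta$ to server $s$.
> 2. On receiving $z'$, a server computes $\sum_{i=1}^Fw_i[y,y_i+z'_i]$ for every $y\ne-z'$.

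The omitted sum, for $y=-z'$, is zero. For a fixed $y$, the sums of the $t$ servers are $w_\theta[y,j]+\beta_y$ with $j$ running over $\mathbb Z_t$, where

$$\beta_y=\sum_{i\ne\theta}w_i[y,y_i+z_i].$$

The sum with $j=0$ is $\beta_y$ itself, so the sums determine the chunk of $W_\theta$. Exactly $t^F-t=\phi\ell$ of the forms $\beta_y$ are not identically zero. They involve disjoint sets of symbols, and each of them appears at all $t$ servers.

For $t=1$, the single server lists its $F$ symbols of the chunk. Again $\phi\ell=F-1$ independent forms are interference.

In both cases a server produces $(1+\phi)\ell/t$ symbols per chunk, and hence $(1+\phi)L/N$ symbols in all. Define the integers

$$m=\frac{(1+\phi u^*)L}{N-E},\qquad p=Nm-(1+\phi)L=Em-(1-u^*)\phi L.\tag{4}$$

Any $E$ servers hold at most a fraction $Et/N$ of a file, so $u^*\ge1-Et/N$. Together with (3), this gives

$$\frac{(N-E)p}{L}=N(1+\phi u^*)-(N-E)(1+\phi)\ge E-E(t-1)\phi>0.$$

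Server $n$ can therefore append zeros to its symbols to obtain a vector $B_n\in\mathbb F_q^m$. For fixed $\theta$ and fixed vectors $z$, write

$$B=(B_1,\dots,B_N)=\Gamma W_\theta+\Delta W_{\bar\theta}\in\mathbb F_q^{Nm}.$$

Let $U$ be the image of $\Delta$. For a subspace of $\mathbb F_q^{Nm}$, a subscript $\mathcal E$ denotes its projection onto the coordinates of the servers in $\mathcal E$. The discussion above proves two properties.

- **P1)** $\Gamma w\in U$ only if $w=0$. This holds because $B$ determines $W_\theta$.
- **P2)** $\dim U=\phi L$ and $\dim U_{\mathcal E}=(1-u(\mathcal E))\phi L$. Indeed, a chunk contributes $\phi\ell$ dimensions to $U_{\mathcal E}$ if some server in $\mathcal E$ holds it, and none otherwise.

The next lemma supplies the mask. It is coset coding in the sense of Ozarow and Wyner [14], with a generic choice of code as in secure network coding [15].

**Lemma 2.** Let $q\ge\binom NE+2$. There are subspaces $J'\subseteq J\subseteq\mathbb F_q^{Nm}$ such that

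1. $U\subseteq J$, $\dim J=Nm-L$ and $\dim J'=Em$;
2. $\Gamma w\in J$ only if $w=0$;
3. $J_{\mathcal E}=J'_{\mathcal E}=\mathbb F_q^{Em}$ for every $\mathcal E$.

*Proof.* Let $C=\operatorname{im}\Gamma+U$. By P1, P2 and (4), the codimension of $C$ is $p$, and the codimension of $U_{\mathcal E}$ in $\mathbb F_q^{Em}$ is at most $p$.

Let $P$ be an $Nm\times p$ matrix of indeterminates. Form the determinant of a basis of $C$ followed by the columns of $P$. For each $\mathcal E$, also form the determinant of a basis of $U_{\mathcal E}$ followed by the first $Em-\dim U_{\mathcal E}$ projected columns of $P$.

Each of these $\binom NE+1$ determinants is a nonzero polynomial, because a basis of a subspace extends to a basis of the whole space. Each has degree at most one in every indeterminate. Their product has degree less than $q$ in every indeterminate, so it is nonzero at some $P$ over $\mathbb F_q$.

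Fix this $P$ and put $J=U+\operatorname{im}P$. Since $\mathbb F_q^{Nm}=C\oplus\operatorname{im}P$, we have $\dim J=\phi L+p=Nm-L$ and $J\cap C=U$. Item 2 now follows from P1. The remaining determinants give $J_{\mathcal E}=\mathbb F_q^{Em}$.

Finally, let the columns of $T^0$ be a basis of $J$, and let $X$ be a $(\dim J)\times Em$ matrix of indeterminates. Each row block $T^0_{\mathcal E}$ has full row rank. Hence $\det(T^0_{\mathcal E}X)$ is a nonzero polynomial of degree at most one in every indeterminate. As before, choose $X$ so that none of these vanishes, and put $J'=\operatorname{im}(T^0X)$. ∎

> **Algorithm 2: Secure retrieval**
>
> The key $K$ is uniform on $\mathbb F_q^{\kappa}$, where $\kappa=Nm-L$.
>
> 1. The user draws the queries of Algorithm 1 for all chunks and finds a space $J$ as in Lemma 2.
> 2. The user draws a uniformly random ordered basis of $J$ and writes it as the columns of a matrix $T$. Let $T_n$ be the block of $m$ rows that belongs to server $n$.
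> 3. Server $n$ receives its queries from Step 1 together with $T_n$. It returns $A_n=B_n+T_nK$.
> 4. The user reduces $A=(A_1,\dots,A_N)$ modulo $J$ and solves for $W_\theta$.

### B. Correctness, privacy and security of the proposed protocol

**Theorem 2 (Designs to secure PIR protocols).** Let the files be stored by a $(v,k,N,t)$-configuration, and let $q\ge\binom NE+2$. Then Algorithm 2 is correct, private, $E$-secure and symmetric. Its answers have equal length, and

$$D=\frac N{N-E}\bigl(1+u^*\phi(t)\bigr),\qquad \rho=D-1.\tag{5}$$

If Step 2 uses $J'$ in place of $J$, with $\kappa=Em$, then the protocol is correct, private and $E$-secure, with the same $D$ and with $\rho=ED/N$.

*Proof.* Both $\Delta W_{\bar\theta}$ and $TK$ lie in $J$, so $A\equiv\Gamma W_\theta$ modulo $J$. By item 2 of Lemma 2, this determines $W_\theta$. Thus (1a) holds.

For every $\theta$, the vectors $z'$ received by server $n$ are independent and uniform. Now fix $\theta$ and all the vectors $z$. We can write $T=T^0G$, where $T^0$ is a fixed basis matrix and $G$ is a uniform invertible $\kappa\times\kappa$ matrix. Since $E\ge1$, item 3 shows that $T_n^0$ has rank $m$. Hence $T_n=T^0_nG$ is uniform on the $m\times\kappa$ matrices of rank $m$. This distribution depends neither on $\theta$ nor on the vectors $z$, which proves (1b).

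Next fix all queries and all files. By item 3, $T_{\mathcal E}K$ is uniform on $\mathbb F_q^{Em}$, and therefore so is $A_{\mathcal E}$. This proves (1c).

These three arguments apply to both versions of Step 2. When $J$ is used, the vector $TK$ is uniform on $J\supseteq U$. Given the queries and the files, $A$ is then uniform on the coset $\Gamma W_\theta+J$. This coset does not depend on $W_{\bar\theta}$, which proves (1d).

Finally, $D=Nm/L$ and $\rho=\kappa/L$. Substituting (4) gives the stated values. ∎

### C. An example

Consider the system used as an example in [4], with $N=3$, $t=2$ and two files $a,b$ of 12 bits. Subfiles 1, 2 and 3 are stored on the server pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Take $E=1$.

In this small case we can start from the queries of [2] and mask them with single key bits. The user privately permutes the four bits of every subfile, and also the nine key bits. Let $a_{jh}$, $b_{jh}$ and $K_h$ denote the permuted bits. To retrieve $a$, the user requests the following sums.

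| Server 1 | Server 2 | Server 3 |
|---|---|---|
| $a_{11}+K_8$ | $a_{12}+K_7$ | $a_{22}+K_7$ |
| $b_{11}+K_1$ | $b_{12}+K_2$ | $b_{22}+K_4$ |
| $a_{13}+b_{12}+K_2$ | $a_{14}+b_{11}+K_1$ | $a_{24}+b_{21}+K_3$ |
| $a_{31}+K_9$ | $a_{21}+K_9$ | $a_{32}+K_8$ |
| $b_{31}+K_5$ | $b_{21}+K_3$ | $b_{32}+K_6$ |
| $a_{33}+b_{32}+K_6$ | $a_{23}+b_{22}+K_4$ | $a_{34}+b_{31}+K_5$ |
| $K_7$ | $K_8$ | $K_9$ |

To retrieve $b$, the roles of the files are exchanged, and the requests are listed so that the pattern of sums stays the same. In either case each server is asked to use seven distinct, uniformly chosen key bits. So it learns nothing about the index, and its answer is uniform.

Each bit of $b$ always occurs with its own key bit. The user can cancel it but learns nothing about it. The last row unmasks the remaining bits of $a$. The cost is $21/12=7/4$, as in (5), whereas treating the subfiles separately costs 2.

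## IV. Optimality of the Proposed Protocol

### A. A bound for each set of servers

For $R\subseteq[N]$ and $\mathcal I\subseteq[F]$, put

$$V(R,\mathcal I)=\bigl(K,\ Z_{[N]\setminus R},\ W_{[F]\setminus\mathcal I}\bigr),\qquad h^\theta(R,\mathcal I)=H\bigl(A^{[\theta]}\mid Q^{[\theta]},V(R,\mathcal I)\bigr).$$

The next lemma adapts the converse of Attia *et al.* [3] to a subset of the servers and to a shared key.

**Lemma 3.** Consider any correct and private protocol. For all $\theta$, all $R$ and all distinct file indices $i_1,\dots,i_s$,

$$h^\theta(R,\{i_1,\dots,i_s\})\ge L\sum_{f=1}^s\ \sum_{S\subseteq R}\alpha_{i_f,S}\,|S|^{-f}.$$

*Proof.* We use induction on $s$. The case $s=0$ is trivial. Let $s\ge1$, and write $\mathcal I=\{i_1,\dots,i_s\}$ and $i=i_1$. Put

$$g_n(R)=H\bigl(A_n^{[\theta]}\mid Q^{[\theta]},V(R,\mathcal I)\bigr).$$

By (2), $g_n(R)$ does not depend on $\theta$. The answers of servers outside $R$ are determined by the queries and $V(R,\mathcal I)$. Hence $\sum_{n\in R}g_n(R)\ge h^i(R,\mathcal I)$ for every $R$.

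Order $R$ uniformly at random as $n_1,n_2,\dots$, and let $R_j=\{n_j,n_{j+1},\dots\}$. Apply the chain rule, and condition the $j$th term also on $Z_{n_1},\dots,Z_{n_{j-1}}$. This gives

$$h^\theta(R,\mathcal I)\ge\sum_jg_{n_j}(R_j).$$

Given $R_j$, the server $n_j$ is uniform in $R_j$. Taking expectations, we obtain

$$h^\theta(R,\mathcal I)\ge\mathbb E\sum_j\frac{h^i(R_j,\mathcal I)}{|R_j|}.\tag{6}$$

The queries and answers for the index $i$ determine $W_i$. Using this and then the induction hypothesis,

$$h^i(R_j,\mathcal I)=L\sum_{S\subseteq R_j}\alpha_{i,S}+h^i(R_j,\mathcal I\setminus\{i\})\ge L\sum_{f=1}^s\sum_{S\subseteq R_j}\alpha_{i_f,S}\,|S|^{1-f}.\tag{7}$$

For a nonempty $S\subseteq R$, exactly one $j$ satisfies both $S\subseteq R_j$ and $n_j\in S$. Therefore

$$\mathbb E\sum_j\mathbf 1[S\subseteq R_j]\,\frac{|S|}{|R_j|}=1.$$

Substituting (7) into (6) and using this identity completes the induction. ∎

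**Lemma 4.** Suppose that the protocol is $E$-secure, or that it is symmetric and $E=1$. For every $\mathcal E$ and every ordering $\theta,i_1,\dots,i_{F-1}$ of the files,

$$\sum_{n\notin\mathcal E}D_n\ \ge\ \frac1LH\bigl(A^{[\theta]}\mid A^{[\theta]}_{\mathcal E},Q^{[\theta]}\bigr)\ \ge\ 1+\sum_{f=1}^{F-1}\ \sum_{S\cap\mathcal E=\emptyset}\alpha_{i_f,S}\,|S|^{-f}.\tag{8}$$

*Proof.* The first inequality bounds entropy by expected length.

For the second, we first show that $I(W_\theta;A_{\mathcal E}^{[\theta]}\mid Q^{[\theta]})=0$. For an $E$-secure protocol this follows from (1c) and (2). For a symmetric protocol, let $\mathcal E=\{n\}$ and choose $\theta'\ne\theta$. By (2) and (1d),

$$I(W_\theta;A_n^{[\theta]}\mid Q^{[\theta]})=I(W_\theta;A_n^{[\theta']}\mid Q^{[\theta']})=0.$$

Now drop the superscripts. By (1a),

$$H(A\mid A_{\mathcal E},Q)=H(W_\theta\mid A_{\mathcal E},Q)+H(A\mid A_{\mathcal E},Q,W_\theta).$$

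The first term on the right equals $L$. Since $A_{\mathcal E}$ is a function of $(Q,Z_{\mathcal E},K)$, the second term is at least $h^\theta([N]\setminus\mathcal E,[F]\setminus\{\theta\})$. Lemma 3 finishes the proof. ∎

### B. Capacity

Put $c(r)=\bar u(r)\phi(r)$ for $r\in[N]$, and extend $c$ to the interval $[1,N]$ by linear interpolation. Define

$$D_E^*(\mu)=\frac N{N-E}\bigl(1+c(\mu N)\bigr).$$

We need the shape of $c$. For $r\in[N-1]$,

$$c(r)-c(r+1)=\bar u(r)\bigl[\phi(r)-\phi(r+1)\bigr]+\phi(r+1)\binom{N-r-1}{E-1}\Big/\binom NE.\tag{9}$$

Every factor on the right is nonnegative and nonincreasing in $r$. So $c$ is nonincreasing and convex.

**Theorem 3 (Capacity and key size).** For any uncoded placement with storage $\mu$, the following hold.

1. Every $E$-secure protocol has $D\ge D_E^*(\mu)$ and $\rho\ge\frac END_E^*(\mu)$.
2. Every protocol that is $E$-secure and symmetric has $D\ge D_E^*(\mu)$ and $\rho\ge D_E^*(\mu)-1$.
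3. Every symmetric protocol has $D\ge D_1^*(\mu)$ and $\rho\ge D_1^*(\mu)-1$.

In each case, a single protocol meets both bounds for a suitable placement, field and file size.

*Proof.* In case 3, take $E=1$. Put

$$\eta=\frac1{FL}\sum_\theta H(A^{[\theta]}\mid Q^{[\theta]}),\qquad \bar\alpha_S=\frac1F\sum_i\alpha_{i,S}.$$

By Han's inequality [16], the average of $H(A_{\mathcal E}\mid Q)$ over all $\mathcal E$ is at least $\frac ENH(A\mid Q)$. Average the second inequality of (8) over all $\mathcal E$ and all orderings of the files. This gives

$$\frac{N-E}N\,\eta\ \ge\ 1+\sum_S\bar\alpha_S\,c(|S|)\ \ge\ 1+c(\mu N).\tag{10}$$

The last step uses the shape of $c$ and the storage bound $\sum_S\bar\alpha_S|S|\le\mu N$. Hence $D\ge\eta\ge D_E^*(\mu)$.

For an $E$-secure protocol, (1c) and (2) give

$$H(K)\ge H(A_{\mathcal E}\mid Q,W)=H(A_{\mathcal E}\mid Q).$$

Averaging over $\mathcal E$ and $\theta$ yields $\rho\ge E\eta/N$.

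For a symmetric protocol, (1a) and (1d) imply $I(W_{\bar\theta};A\mid Q,W_\theta)=0$. Hence

$$H(K)\ge H(A\mid Q,W)=H(A\mid Q,W_\theta)=H(A\mid Q)-L.$$

Averaging over $\theta$ yields $\rho\ge\eta-1$. This proves all the bounds.

For $\mu=t/N$, the complete placement has $u^*=\bar u(t)$, so Theorem 2 meets the bounds. For $t/N<\mu<(t+1)/N$, split every file into two parts and use the protocols for $t$ and $t+1$, with independent keys and queries. Storage, download and key size all interpolate linearly. ∎

The protocol is also optimal when the configuration is prescribed, in the following sense.

**Theorem 4 (Cost of a given configuration).** Let the files be stored by a $(v,k,N,t)$-configuration. The cost $D$ in (5) is the least possible among $E$-secure protocols with $D_1=\dots=D_N$. It is the least possible among all $E$-secure protocols if the server permutations that preserve the placement act transitively on the servers.

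*Proof.* Choose $\mathcal E$ with $u(\mathcal E)=u^*$. Then (8) gives $\sum_{n\notin\mathcal E}D_n\ge1+u^*\phi(t)$. If the $D_n$ are equal, the left side is $(N-E)D/N$. In the transitive case, the same inequality holds for every image of $\mathcal E$ under the group, and the average of the left sides is $(N-E)D/N$. Theorem 2 attains the bound. ∎

### C. From protocols back to designs

Call a placement *optimal* if the infimum of $D$ over the $E$-secure protocols that use it equals $D_E^*(\mu)$. If $E>N-t$, then $u^*=0$ for every configuration, so all configurations are optimal. In the remaining range the design is constrained.

**Theorem 5 (Secure PIR protocols to designs).** Let $\mu=t/N$ with $t\in[N]$, and let $E\le N-t$. In an optimal placement, the placement of each file is regular and has strength $E$. Conversely, a regular placement of strength $E$, used for all files, is optimal, and its cost is attained.

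*Proof.* The converse statement follows from Lemma 1 and Theorem 2.

Suppose that $\alpha$ is optimal. Take a sequence of protocols whose costs tend to $D_E^*(\mu)$, and let $(D_n)$ be a limit point of their download vectors. It satisfies the outer inequality of (8), and $D=\sum_nD_n=D^*_E(\mu)$. Averaging over all $\mathcal E$ and all orderings gives

$$\frac{N-E}ND\ge1+\sum_S\bar\alpha_S\,c(|S|)\ge1+c(t).$$

The two ends are equal. So both steps are equalities, and every instance of the outer inequality of (8) is an equality.

Since $\bar u(t)>0$, formula (9) shows that $c(t)-c(t+1)>0$. If $t\ge2$, it also shows that $c(t-1)-c(t)>c(t)-c(t+1)$. Hence there is $\sigma>0$ such that

$$c(r)\ge c(t)-\sigma(r-t)\quad\text{for all } r\in[N],$$

with equality only at $r=t$. We have $\sum_S\bar\alpha_S|S|\le t$ and $\sum_S\bar\alpha_Sc(|S|)=c(t)$. It follows that $\bar\alpha$ is supported on $t$-sets. For each file, the fractions held by the $N$ servers then sum to $t$, and each is at most $t/N$. So the placement of each file is regular.

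Let $u_i$ be the function $u$ of file $i$. The equalities in (8) read

$$\sum_{n\notin\mathcal E}D_n=1+\sum_{f=1}^{F-1}u_{i_f}(\mathcal E)\,t^{-f}.$$

Exchanging $\theta$ and $i_1$ in the ordering shows that $u_\theta(\mathcal E)=u_{i_1}(\mathcal E)$. Thus all files have the same value $u(\mathcal E)$, and

$$\sum_{n\in\mathcal E}D_n=D-1-\phi(t)\,u(\mathcal E).\tag{11}$$

Sum (11) over the sets $\mathcal E$ that contain a given server $n$. The left side becomes $\binom{N-2}{E-1}D_n+\binom{N-2}{E-2}D$. The right side does not depend on $n$, because

$$\sum_{\mathcal E\ni n}u(\mathcal E)=\Bigl(1-\frac tN\Bigr)\binom{N-t-1}{E-1}.$$

As $\binom{N-2}{E-1}>0$, all the $D_n$ are equal. By (11), $u(\mathcal E)$ is constant, and Lemma 1 gives strength $E$. ∎

**Theorem 6 (Subpacketization).** Let $\mu=t/N$ with $t\in[N]$, and let $E\le N-t$. Let $v_{\min}$ be the least number of nonempty pieces of a file in an optimal placement. The pieces may have unequal sizes.

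1. If $E\ge t$, then $v_{\min}=\binom Nt$.
2. If $E\le t$, then $\binom N{\lfloor E/2\rfloor}\le v_{\min}\le\binom NE$.
3. For every $\epsilon>0$, some configuration with
$$v=\frac N{\gcd(N,t)}\left(\left\lfloor\frac{\ln\binom NE}{2\epsilon^2}\right\rfloor+1\right)$$
has cost at most $(1+\epsilon\phi(t))D_E^*(\mu)$.

*Proof.* Item 1 follows from Theorem 5, since only the complete placement has strength $E\ge t$.

For the lower bound in item 2 we use the rank argument of Ray-Chaudhuri and Wilson [17]. Put $j=\lfloor E/2\rfloor$. Let $M$ be the inclusion matrix whose rows are the $j$-subsets of $[N]$ and whose columns are the $t$-subsets. For $j\le t\le N-j$, its real rank is $\binom Nj$ [18].

Let $(\alpha_S)$ be the placement of one file in an optimal placement. The $(X,Y)$ entry of $M\operatorname{diag}(\alpha_S)M^{\mathsf T}$ is $\lambda(X\cup Y)$. Since $|X\cup Y|\le E$, Theorem 5 shows that this entry is the same as for the complete placement. Hence

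$$M\operatorname{diag}(\alpha_S)M^{\mathsf T}=\binom Nt^{-1}MM^{\mathsf T}.$$

The right side has rank $\binom Nj$, so at least $\binom Nj$ of the weights are nonzero.

For the upper bound, consider the $\binom NE$ equations $\lambda(\mathcal E)=\binom tE/\binom NE$ in nonnegative weights on the $t$-sets. The complete placement is a solution. So there is a basic feasible solution, which is rational and has at most $\binom NE$ nonzero weights. Since $E\le t$, double counting shows that $\lambda(X)=\binom t{|X|}/\binom N{|X|}$ for all $|X|\le E$. This solution is therefore a regular placement of strength $E$.

For item 3, start with a configuration that has $N/\gcd(N,t)$ rows, as in [4]. Stack $h=\lfloor\ln\binom NE/(2\epsilon^2)\rfloor+1$ copies of it, each with an independent uniform permutation of its columns. The result is again a configuration.

For each $\mathcal E$, the value $u(\mathcal E)$ is an average of $h$ independent variables in $[0,1]$ with mean $\bar u(t)$. By Hoeffding's inequality, it exceeds $\bar u(t)+\epsilon$ with probability at most $e^{-2h\epsilon^2}<\binom NE^{-1}$. So some choice has $u^*\le\bar u(t)+\epsilon$, and (5) gives the claim. ∎

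**Remark 1.** For $E=2$ and $2\le t\le N-2$, at least $N$ subfiles are needed. Any symmetric balanced incomplete block design on $N$ points with block size $t$ attains this bound. For $4\le E\le\min(t,N-t)$, at least $\binom N2$ subfiles are needed. The linear subpacketization of [4] then no longer suffices to achieve capacity exactly.

## V. Performance of Proposed Protocol

For symmetric PIR, Theorem 3 and (3) give

$$D_1^*(t/N)=\sum_{f=0}^{F-1}\frac1{t^f}+\frac1{(N-1)\,t^{F-1}}.$$

The sum is the cost of ordinary PIR, and the last term is the exact price of symmetry. Every tactical configuration attains this cost. For $t\ge2$, retrieving the subfiles separately gives the same expression with $t-1$ in place of $N-1$. Thus the servers that do not hold a subfile still help to protect it. For $t<N$ the optimal cost increases strictly with $F$, while for $t=N$ it equals $N/(N-1)$ for every $F$.

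Against an eavesdropper, the full replication cost $N/(N-E)$ is reached exactly when $t\ge N-E+1$. Secure retrieval remains possible when $E\ge t$, although the eavesdropper can then listen to every server that holds a given subfile.

For $E\ge2$, configurations with identical parameters can have different optimal costs. The cyclic configuration stores subfile $j\in\mathbb Z_N$ on servers $j,\dots,j+t-1$. Any $E$ servers hold at least $\min(N,t+E-1)$ of its subfiles, with equality for consecutive servers. Hence

$$u^*=\frac{\max(0,\,N-t-E+1)}{N}.$$

This configuration is transitive, so Theorem 4 gives its exact cost. Table I compares it with separate retrieval and with the optimum. In the second row, the cyclic configuration and the Fano plane are both $(7,3,7,3)$-configurations.

**Table I. Download cost for $F=2$**

| $N$ | $t$ | $E$ | Separate retrieval | Cyclic configuration | Optimum | An optimal design |
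|---|---|---|---|---|---|---|
| 3 | 2 | 1 | 2 | 7/4 | 7/4 | any configuration |
| 7 | 3 | 2 | 3 | 8/5 | 23/15 | Fano plane, $v=7$ |
| 13 | 4 | 2 | 2 | 15/11 | 29/22 | projective plane of order 3, $v=13$ |
| 8 | 4 | 3 | 4 | 17/10 | 57/35 | Steiner quadruple system, $v=14$ |
| 6 | 2 | 2 | not possible | 15/8 | 9/5 | complete, $v=15$ |

## VI. Conclusion

We determined the optimal download cost and key size of secure and of symmetric PIR from non-colluding servers with uncoded storage and a shared key. Tactical configurations are the first level of a hierarchy: for $E\le N-t$, optimal protection against an eavesdropper on $E$ servers requires a design of strength $E$, and any such design provides it.

Several questions remain open. One is the gap between the two bounds in item 2 of Theorem 6. Another is the exact cost of a non-transitive configuration when the answers may have unequal lengths. We have also not treated colluding servers, or a user who departs from the protocol when choosing the matrices $T_n$.

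## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *Proc. IEEE FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] M. A. Attia, D. Kumar and R. Tandon, "The capacity of private information retrieval from uncoded storage constrained databases," *IEEE Trans. Inf. Theory*, 2020.

[4] M. Shrivastava and P. Sarvepalli, "Capacity achieving uncoded PIR protocol based on combinatorial designs," arXiv:2103.09804, 2021.

[5] J. Zhu, Q. Yan, X. Tang and Y. Miao, "Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization," arXiv:2102.08058, 2021.

[6] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, 2000.

[7] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

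[8] Q. Wang and M. Skoglund, "On PIR and symmetric PIR from colluding databases with adversaries and eavesdroppers," *IEEE Trans. Inf. Theory*, 2019.

[9] Q. Wang, H. Sun and M. Skoglund, "The capacity of private information retrieval with eavesdroppers," *IEEE Trans. Inf. Theory*, 2019.

[10] Z. Wang and S. Ulukus, "Symmetric private information retrieval at the private information retrieval rate," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[11] S. Meel and S. Ulukus, "The role of common randomness replication in symmetric PIR on graph-based replicated systems," arXiv:2602.16700, 2026.

[12] S. El Rouayheb and K. Ramchandran, "Fractional repetition codes for repair in distributed storage systems," *Proc. Allerton Conf.*, 2010.

[13] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

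[14] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, 1984.

[15] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, 2011.

[16] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, 1978.

[17] D. K. Ray-Chaudhuri and R. M. Wilson, "On $t$-designs," *Osaka J. Math.*, 1975.

[18] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, 1966.
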